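# Seeds, Separators and the Giant Component: the Limits of the Wasserstein Lower Bound for Socially Contagious Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein mechanism protects correlated data by adding Laplace noise proportional to a transport distance $W$. Rezaei, Gao and Sarwate state that, for the size of an Independent Cascade on $n$ nodes, a giant component forces $W=\Omega(n)$. We show that this is false in general and that the right condition involves separators. Consider an undirected network of bounded degree, a fixed transmission rate $q\in(0,1)$, and $s\le n/2$ uniformly random seeds. We prove $W=O((n/s)^2\log^2 n)$ on planar networks. On the square grid this gives $W=O(\log^8 n)$ in a regime that satisfies their hypotheses. On networks of treewidth $k$, we prove $W=o(n)$ once $s\gg k\log(2n/k)+\sqrt n\log n$. For $q$ close to $1$, we give lower bounds that match up to logarithms. There are networks of treewidth $O(k)$, for $k\ge\sqrt n\log n$, on which $W=\Omega(n)$ until $s$ is of order $k$. On the $d$-dimensional grid, $W$ has order $\min\{n,(n/s)^d\}$ up to logarithms whenever $d\ge2$ and $s\le n^{d/(d+1)}/\log n$.

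## 1 Introduction

When an attribute spreads from person to person, one person's status can be informative about thousands of others, and publishing even a noisy total may expose individuals. Suppose that an infection enters a region through many independent introductions and then spreads between neighboring households. A health agency wants to publish the number of infected households. An adversary knows the contact network and the law of the contagion. How much noise does the agency need in order to protect every household?

The Wasserstein mechanism [18] is the standard general answer. It calibrates the noise to $W$, the largest $\infty$-Wasserstein distance between the laws of the count given that a node is inactive and given that it is active. Rezaei, Gao and Sarwate [15, Section 5.1] give a discouraging theorem about this quantity. It says that $W=\Omega(n)$ on any connected network, for any set of protected nodes, under two conditions. The largest component of the triggering set must have linear size, and $s$ times the size of the second largest must be $o(n)$.

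This paper studies how far that conclusion extends. The distance $W$ is sensitive to events of arbitrarily small probability, so the typical component sizes do not determine it. It depends on which of two rare events is more likely: that a large set receives no seed, or that the set is cut off from the rest of the network.

**Our Contribution:** Throughout, the seeds are uniformly random and $q\in(0,1)$ is fixed. In this summary the degrees are bounded.

- Theorem 4.1 bounds $W$ by the size at which pieces can be cut off cheaply, provided that this size is at least of order $(n/s)^2\log^2n$. It gives explicit bounds for planar networks, subgraphs of $\mathbb Z^d$, and networks of given treewidth (Corollary 4.1). These bounds protect all nodes at once.
- Corollary 4.2 is a counterexample to the theorem of [15]. On the square grid with $q>1/2$ and $s=\lfloor n/\log^3n\rfloor$, both hypotheses hold with high probability, but $W=O(\log^8n)$.
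- Theorem 5.1 gives a stronger hypothesis under which $W=\Omega(n)$ does hold. For $q$ near $1$, it covers expanders up to a linear number of seeds. It also shows that our treewidth threshold is optimal within a factor $O(\log(2n/k))$ when $k\ge\sqrt n\log n$.
- Theorem 5.2 shows that the grid bound is optimal within a factor $O(\log^dn)$, for $q$ near $1$ and $s\le n^{d/(d+1)}/\log n$. In particular, the noise on the grid passes from linear to sublinear at $n^{1-1/d}$ seeds, up to one logarithm.

The lower bounds concern the Wasserstein mechanism, and not every private mechanism. The counterexample concerns only the Wasserstein theorem of [15], and not its inference attacks.

## 2 Related Work

Kifer and Machanavajjhala [10] introduced Pufferfish privacy, and Song, Wang and Chaudhuri [18] designed the Wasserstein mechanism for it, with flu status on a social network as a motivating example. Later work computes $W$ through the monotone coupling and relaxes the calibration [5, 21]. These methods take the conditional laws of the query as given. We estimate their distance from the geometry of the network.

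The privacy of contagious attributes was studied by Rezaei and Gao [14] and then in [15], which is the closest work to ours. We know of no earlier sublinear bound on $W$ for a cascade with a giant component. Li, Nguyen and Vullikanti [11] release outbreak sizes under edge differential privacy. There the secrets are the edges, and expansion helps accuracy. Here it does the opposite.

Several ideas come from percolation and statistical physics. Random seeds play the role of the ghost field [1]. The scale $(n/s)^d$ is the volume of a critical droplet in nucleation theory [17]. Exploring a cluster to compare conditioned and unconditioned percolation is a known technique, used for example by Vanneuville [20]. We also use canonical paths [8], and Peierls' argument with the cycle-space treatment of boundaries due to Timár [19]. The main additional work is to bound every error relative to the tail of the count in which it occurs, as $W$ requires.

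## 3 Preliminaries

### 3.1 Data Model

The network $G=(V,E)$ is undirected, with $n\ge2$ nodes and maximum degree at most $\Delta\ge1$. Node $v$ holds a sensitive bit $\mathrm x_v$, and the query is $X=\sum_v\mathrm x_v$. We write $\partial A$ for the set of edges leaving $A\subseteq V$, and $N(A)$ for the set of neighbors of $A$. Logarithms are natural.

### 3.2 Contagion Model

We use the triggering set form of the Independent Cascade model [9, 15]. Each edge is *open* independently with probability $q$, and $H$ is the graph of open edges. Its components are called *clusters*, and $C_i^H$ is the $i$-th largest. The seed set $S$ is a uniformly random $s$-subset of $V$, independent of $H$, where $1\le s\le n/2$. (In [15] the seeds are random, but their law is not specified.) We put $\rho=s/n$ and call $(H,S)$ a *configuration*.

A node is *active*, with $\mathrm x_v=1$, when its cluster meets $S$. For any $T\subseteq V$, let $X(T)=X_H(T)$ be the total size of the clusters meeting $T$, so that $X=X(S)$. Closing the edges at $v$, or at all the seeds, shows that
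$$\Pr[\mathrm x_v=1]\ge\tfrac1n,\qquad \Pr[\mathrm x_v=0]\ge\tfrac12(1-q)^\Delta,\qquad \Pr[X=s]\ge(1-q)^{\Delta s}.\tag{3.1}$$

### 3.3 Privacy and Utility

Let $\mu_b^v$ be the law of $X$ given $\mathrm x_v=b$. The distance $W_\infty(\mu,\nu)$ is the least $w$ for which $\mu$ and $\nu$ can be coupled to differ by at most $w$. By the quantile coupling, their distribution functions $F,F'$ satisfy
$$W_\infty(\mu,\nu)\le w\iff F(x)\le F'(x+w)\ \text{ and }\ F'(x)\le F(x+w)\ \text{ for all }x.\tag{3.2}$$
Define
$$W_v=W_\infty(\mu_0^v,\mu_1^v),\qquad W=\max_vW_v.$$

For any $w\ge W$, releasing $X+\mathrm{Lap}(w/\varepsilon)$ is $\varepsilon$-Pufferfish private [18]. That is, for every $v$, the output densities given $\mathrm x_v=0$ and given $\mathrm x_v=1$ differ by a factor of at most $e^\varepsilon$. For fixed $\varepsilon$, the Wasserstein mechanism has sublinear error exactly when $W=o(n)$.

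## 4 Separators and the Privacy of All Nodes

In this section we show that cheap cuts keep $W$ small, whether or not there is a giant component.

### 4.1 Divisible Networks

**Definition 1.** $G$ is *$(L,\varphi)$-divisible* if every $U\subseteq V$ with $|U|>L$ contains a set $A$ with $L/3\le|A|\le L$ that is joined to $U\setminus A$ by at most $\varphi$ edges.

**Theorem 4.1.** *For every $q\in(0,1)$ there is a constant $K=K(q)$ with the following property. If $G$ is $(L,\varphi)$-divisible, where $1\le\varphi\le\Delta n$ and*
$$L\ \ge\ K\left(\frac ns\,\varphi\log\frac{2\Delta n}{\varphi}+\Big(\frac{\Delta n\log n}{s}\Big)^2\right),\tag{4.1}$$
*then $W\le6L$.*

To see why cuts matter, consider a large inactive cluster. Cutting off a piece of about $L$ nodes costs a factor that is exponential in $\varphi$, up to a logarithm. Allowing seeds in that piece gains a factor $e^{\rho L/3}$ and raises the count by at most $L$. When the gain is larger, configurations with large inactive clusters are negligible, even in the far tails of $X$.

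We may assume $L<n$, since $W\le n$. Put
$$Q=n^{K_0\Delta},\qquad \ell=\lceil5\rho^{-1}\log Q\rceil,\qquad t=(\Delta+2)\ell.$$
Here $K_0=K_0(q)$ is large enough for Lemma 4.4 below, and large enough that $Q\ge6\Delta n$ and $\Pr[\mathrm x_v=b]\ge1/Q$ for all $v,b$. Since $t=O(\Delta^2\rho^{-1}\log n)$, we can choose $K$ so that $\rho L$ exceeds any prescribed constant multiple of
$$t\log n+\varphi\log(2\Delta n/\varphi).$$

For real $y$, define a window mass and a tail mass by
$$p(y)=\Pr[y<X\le y+L],\qquad \tau(y)=\min\{\Pr[X\le y+L],\ \Pr[X>y]\}.$$
Let $J_y$ be the event that $X\le y$ and $X(S\cup D)>y+L$ for some $D$ with $|D|\le t$. On $J_y$, a few extra seeds make the count jump over the whole window.

Fix $v$ and $b$. Let $F$ and $F'$ be the distribution functions of $X$ and of $\mu_b^v$. We need four lemmas, which hold for every real $y$ and are proved in Appendix A.

**Lemma 4.1.** $\Pr[J_y]\le Q^{-5}\tau(y)$.

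**Lemma 4.2.** $\tau(y)\le Q\,p(y)$.

**Lemma 4.3.** $F'(y)\le F(y+L)+Q^{-3}\tau(y)$ *and* $F(y)\le F'(y+L)+Q^{-3}\tau(y)$.

**Lemma 4.4.** $F(y)\le Q\,F'(y+L)$ *and* $1-F(y+L)\le Q\,(1-F'(y))$.

Lemma 4.3 is the comparison we want, with an error term. The next window absorbs this error unless the tail falls very steeply, and in that case the crude Lemma 4.4 suffices.

Suppose first that $F'(x)>F(x+3L)$ for some $x$. Lemma 4.3 at $y=x+L$ gives $p(x+2L)<Q^{-3}\tau(x+L)$. By Lemma 4.2,
$$\tau(x+2L)<Q^{-2}\tau(x+L).$$
Since $F(x+3L)\ge\tau(x+L)$, the minimum defining $\tau(x+2L)$ is attained by the upper tail. With Lemma 4.4, we get
$$1-F(x+2L)<Q^{-2}\big(1-F(x+L)\big)\le1-F'(x).$$
This contradicts $F'(x)>F(x+3L)$.

Suppose next that $F(x)>F'(x+3L)$. Lemma 4.3 at $y=x+L$ gives $p(x)<Q^{-3}\tau(x+L)$, and hence $\tau(x)<Q^{-2}\tau(x+L)$. Since $1-F(x)\ge\tau(x+L)$, the minimum defining $\tau(x)$ is attained by the lower tail. Therefore
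$$F(x+L)<Q^{-2}F(x+2L)\le F'(x+3L),$$
which is again a contradiction.

By (3.2), both $\mu_0^v$ and $\mu_1^v$ are within distance $3L$ of the law of $X$. The triangle inequality completes the proof of Theorem 4.1. ∎

### 4.2 Planar Networks, Grids and Treewidth

Separator theorems turn Theorem 4.1 into explicit bounds. The derivation is in Appendix B.

**Corollary 4.1.** *Fix $q\in(0,1)$ and $\Delta$. For all $1\le s\le n/2$:*

1. *If $G$ is planar, or excludes a fixed minor, then $W=O((n/s)^2\log^2n)$.*
2. *If $G$ is a subgraph of $\mathbb Z^d$ for a fixed $d\ge2$, then $W=O((n/s)^d\log^dn)$.*
3. *If $G$ has treewidth at most $k$, where $1\le k\le n$, then*
$$W=O\Big(\frac ns\,k\log\frac{2n}k+\Big(\frac ns\Big)^2\log^2n\Big).$$

In particular, treewidth $o(n)$ implies $W=o(n)$ for some $s=o(n)$. Böttcher et al. [4, Theorem 6] show that the treewidth is at most $2b_\eta+2\eta n$ for every $\eta>0$, where $b_\eta$ is the largest order of a subgraph with vertex expansion at least $\eta$. So a bounded-degree sequence without expander subgraphs of linear size always has some $s=o(n)$ for which $W=o(n)$.

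### 4.3 Notes on the Giant Component

**Corollary 4.2.** *Let $G$ be the square grid on $n$ nodes, fix $q\in(1/2,1)$, and let $s=\lfloor n/\log^3n\rfloor$. With high probability, $|C_1^H|=\Theta(n)$ and $s|C_2^H|=o(n)$. Nevertheless, $W=O(\log^8n)$.*

*Proof.* For $q>1/2$, with high probability the box has one cluster of linear size, and all other clusters have diameter $O(\log n)$ [6, 13]. Thus $|C_2^H|=O(\log^2n)$. The bound on $W$ follows from Corollary 4.1(1). ∎

The hypotheses in [15] must be read as high-probability statements, as they are in that paper's applications. For $q<1$ they cannot hold surely, because $H$ may have no edges. The proof in [15], however, treats the interval between the counts for an inactive giant and an active giant as having probability zero. Exceptional triggering sets put mass in this interval. With many seeds, that mass can exceed the probability that the giant is inactive, which is exponentially small in $s$.

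## 5 When the Giant Component Forces Large Noise

We now show that $W$ is large when cutting the network costs more than keeping seeds out of it. Both lower bounds rest on the following lemma.

**Lemma 5.1.** *Suppose that $\mathbb EX\ge0.9n$, that $s\le L\le n/20$, and that $\Pr[X\le L/2\mid X\le L]\ge1/2$. Then $W_v>L/2$ for at least half of the nodes $v$.*

*Proof.* Put $P=\Pr[X\le L]$, which is positive by (3.1), and put $\alpha_v=\Pr[\mathrm x_v=1\mid X\le L]$. Since $\sum_v\alpha_v\le L$, at most $0.3n$ nodes have $\alpha_v\ge1/6$. At most $0.2n$ nodes have $\Pr[\mathrm x_v=1]<1/2$. Every other node satisfies
$$\mu_0^v([0,L/2])\ge(\tfrac12-\alpha_v)P>\tfrac13P>2\alpha_vP\ge\mu_1^v([0,L]).$$
Now apply (3.2). ∎

### 5.1 Expanders and Chains of Expanders

**Theorem 5.1.** *If $s\le n/40$ and*
$$\Pr\big[|C_1^H|<0.99n\big]\le\tfrac1{100}(1-q)^{\Delta s},\tag{5.1}$$
*then $W_v>n/40$ for at least half of the nodes.*

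*Proof.* When $|C_1^H|\ge0.99n$, either $X\le0.01n$ or $X\ge0.99n$. By (5.1) and (3.1),
$$\Pr[n/40<X\le n/20]\le\Pr[X=s]\le\Pr[X\le n/40].$$
Also $\mathbb EX\ge0.99^3n$. Apply Lemma 5.1 with $L=n/20$. ∎

Let $G_0$ be a graph on $k$ nodes with degree at most $\Delta_0$ and with $|\partial A|\ge h|A|$ whenever $|A|\le k/2$. Such graphs exist with absolute constants $\Delta_0,h>0$ [7]. For $n$ a multiple of $k$, let $G$ be the Cartesian product of $G_0$ with a path on $n/k$ nodes. Then $G$ is connected, has degree at most $\Delta_0+2$, and has treewidth less than $2k$.

**Corollary 5.1.** *There is $q_0=q_0(h)<1$ such that, for each $q\in[q_0,1)$, some $c=c(q,\Delta_0)>0$ has the following property. If $k\ge2\log(200n)$ and $1\le s\le ck$, then $W>n/40$ on $G$.*

*Proof.* Suppose that a copy of $G_0$ has no internal cluster of size at least $0.99k$. Then some union of its internal clusters has size in $[k/100,k/2]$, and the boundary of this union within the copy is closed. This has probability at most $2^k(1-q)^{hk/100}$, which is at most $e^{-k}$ for $q$ near $1$.

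The large clusters of consecutive copies are joined by at least $0.98k$ edges. These are all closed with probability at most $e^{-k}$. Hence
$$\Pr[|C_1^H|<0.99n]\le2ne^{-k}\le e^{-k/2}/100,$$
and (5.1) holds when $c$ is small. ∎

Taking $k=n$ gives linear noise on expanders up to a linear number of seeds. For $k\ge\sqrt n\log n$, the noise on this network is linear when $s\le ck$. By Corollary 4.1(3), it is sublinear when $s\gg k\log(2n/k)$.

### 5.2 Grids

On a grid, the lower bound continues past the linear regime.

**Theorem 5.2.** *For each $d\ge2$ there is $q_d<1$ such that, for each $q\in[q_d,1)$, there are $c,C>0$ with the following property. If $G$ is the grid $\{1,\dots,m\}^d$, $n=m^d$ is sufficiently large, and $1\le s\le n^{d/(d+1)}/\log n$, then*
$$c\min\{n,(n/s)^d\}\ \le\ W\ \le\ C(n/s)^d\log^dn.$$
*The lower bound holds for $W_v$ at no fewer than half of the nodes.*

The upper bound is Corollary 4.1(2). For the lower bound, we condition on the count being at most a small multiple of $\min\{n,(n/s)^d\}$. We then show that the active set is likely to consist mostly of tiny clusters, so that Lemma 5.1 applies. The details are in Appendix C.

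For example, on the square grid with $q$ near $1$, the noise is linear up to $\sqrt n$ seeds. With $n^{0.6}$ seeds it is $n^{0.8}$, up to logarithms. The component hypotheses of [15] hold in both cases.

## 6 Conclusion and Future Work

A giant component does not by itself make the Wasserstein mechanism useless. On bounded-degree networks, the noise is sublinear once the number of random seeds exceeds both the treewidth and $\sqrt n$ by a sufficient logarithmic margin. For high transmission rates, grids and chains of expanders show that the treewidth term is needed.

Three questions remain. We do not know whether the term $(n/s)^2\log^2n$ in Theorem 4.1 can be reduced on networks of small treewidth. Our grid lower bound does not cover all supercritical $q$, or more than $n^{d/(d+1)}/\log n$ seeds. Finally, the bound deteriorates with the maximum degree, so networks with large hubs need a finer analysis.

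## A Proofs of Lemmas 4.1–4.4

We will use the following *pruning* observation. If $j$ random seeds are deleted from a set of at least $s$ seeds, each active cluster is lost with probability at most $j/s$. So some choice of $j$ seeds loses at most $j/\rho$ active nodes.

**Lemma A.1.** *Fix $H$ and sets $A,D\subseteq V$. For every real $y$, with probability taken over $S$,*
$$\Pr[S\cap A=\emptyset,\ X(S\cup A)\le y]\le e^{-\rho|A|}\Pr[X\le y],\tag{A.1}$$
$$\Pr\big[S\cap A=\emptyset,\ X(S\cup D)>y+2|A|+|D|/\rho\big]\le2(n+1)^{2|D|}e^{-\rho|A|}\Pr[X>y].\tag{A.2}$$

*Proof.* We have $\Pr[S\cap A=\emptyset]\le e^{-\rho|A|}$, and we may assume that this probability is positive. Form $S^\circ$ by replacing the $B=|S\cap A|$ seeds in $A$ with uniformly random nodes outside $A\cup S$. Then $S^\circ$ has the law of $S$ given $S\cap A=\emptyset$, and it is independent of $B$. Since $S\subseteq S^\circ\cup A$, we obtain (A.1).

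Given $S^\circ$ and $B$, the set $S\setminus A$ arises by deleting $B$ random seeds from $S^\circ$. So, given $S^\circ$, a cluster meeting $S^\circ\cup D$ misses $S\cup D$ with probability at most $\mathbb EB/s=|A|/n$. By Markov's inequality,
$$X(S\cup D)\ge X(S^\circ\cup D)-2|A|$$
with conditional probability at least $1/2$.

Finally, prune $S\cup D$ to $s$ seeds, which loses at most $|D|/\rho$ active nodes. The result differs from $S$ in at most $2|D|$ nodes, so each result comes from at most $(n+1)^{2|D|}$ sets $S$. This proves (A.2). ∎

### A.1 Lemma 4.1

In the definition of $J_y$, we may take every node of $D$ to be inactive. There are at most $(n+1)^t$ choices of $D$. Fix $D$ and $H$, and let $I$ be the union of the clusters meeting $D$. We must bound the probability of
$$S\cap I=\emptyset,\qquad X\le y,\qquad X+|I|>y+L.\tag{A.3}$$
This event is empty unless $|I|>L$.

*Upper tail.* Choose $A\subseteq I$ with $|A|=\lfloor L/4\rfloor$. Since $t/\rho\le L/2$, inequality (A.2) applies. Summing over $D$ and averaging over $H$ gives
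$$\Pr[J_y]\le2(n+1)^{3t}e^{-\rho\lfloor L/4\rfloor}\Pr[X>y].$$

*Lower tail.* Choose $A\subseteq I$ as in Definition 1, and form $H'$ by closing the edges between $A$ and $I\setminus A$. No open edge of $H'$ leaves $A$. On (A.3), therefore,
$$X_{H'}(S\cup A)\le X_H(S)+|A|\le y+L.$$
By (A.1) applied to $H'$, the probability of (A.3) is at most $e^{-\rho L/3}\Pr_S[X_{H'}(S)\le y+L]$.

The probability of $H$ is at most $(1-q)^{-\varphi}$ times that of $H'$. Each $H'$ arises from at most $\sum_{i\le\varphi}\binom{|E|}i\le(e\Delta n/\varphi)^\varphi$ graphs $H$. Summing over $H$ and $D$ gives
$$\Pr[J_y]\le(n+1)^t\Big(\frac{e\Delta n}{(1-q)\varphi}\Big)^{\varphi}e^{-\rho L/3}\Pr[X\le y+L].$$

By the choice of $K$, both prefactors are at most $Q^{-5}$. ∎

### A.2 Lemma 4.2

Take two independent configurations and transform the first into the second. First copy the edge states one at a time. Then exchange the differing seeds one at a time, in uniformly random order. Adding idle steps if needed, this takes $M=|E|+s\le\Delta n$ steps. Every intermediate configuration has the original law, by independence for the edges and by symmetry for the seeds.

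Suppose that the first count is at most $y$ and the last exceeds $y$. Then some step takes the count from at most $y$ to above $y$. Every node that this step activates could instead be activated by adding at most two seeds. So either the new count lies in $(y,y+L]$, or the old configuration lies in $J_y$. By Lemma 4.1,
$$\Pr[X\le y]\Pr[X>y]\le M\big(p(y)+Q^{-5}\tau(y)\big).$$
One factor on the left is at least $1/2$, so
$$\tau(y)\le p(y)+\min\{\Pr[X\le y],\Pr[X>y]\}\le p(y)+2M\big(p(y)+Q^{-5}\tau(y)\big).$$
Since $Q\ge6M$, rearranging gives $\tau(y)\le6Mp(y)\le Qp(y)$. ∎

### A.3 Lemma 4.3

Explore the cluster of $v$ in breadth-first order, breaking ties by a fixed rule. On visiting a node, stop if it is a seed, and otherwise reveal its edges. The transcript of this exploration determines $\mathrm x_v$. Let $U$ be the set of visited nodes. Given a transcript with $\mathrm x_v=b$, the unrevealed edges keep their original law, and $S\setminus U$ is an independent uniform $(s-b)$-subset of $V\setminus U$.

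*The coupling.* Sample a configuration $\xi=(H,S)$. Independently, sample a transcript conditioned on $\mathrm x_v=b$. Form $\xi'=(H',S')$ by overwriting the revealed edges, and the seed indicators on $U$, with those of the transcript. Then add or delete uniformly random seeds outside $U$ to restore the total to $s$.

The configuration $\xi'$ has the law of $\xi$ given $\mathrm x_v=b$. In particular, the probability of any event for $\xi'$ is at most $Q$ times its probability for $\xi$. Write $X$ and $X'$ for the two counts. It suffices to show that
$$\Pr[\min(X,X')\le y,\ \max(X,X')>y+L]\le Q^{-3}\tau(y).\tag{A.4}$$

*Short transcripts.* Suppose that $|U|\le\ell$. The set $D=U\cup N(U)\cup(S\triangle S')$ has at most $t$ nodes. It contains every changed seed and both endpoints of every changed edge.

Take an active node in either configuration, and follow an open path from it until the path first meets $D$ or a seed. This part of the path is also open in the other configuration. Hence
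$$X'\le X_H(S\cup D),\qquad X\le X_{H'}(S'\cup D).$$
On the event in (A.4), the configuration with the smaller count therefore lies in $J_y$. Short transcripts contribute at most $(1+Q)Q^{-5}\tau(y)$.

*Long transcripts.* Let $\Lambda$ be the event that the exploration visits more than $\ell$ nodes. Equivalently, the cluster of $v$ has more than $\ell$ nodes, and the set $A$ of its first $\ell$ nodes has no seed. The set $A$ depends only on $H$, and $e^{-\rho\ell}\le Q^{-5}$. For an unconditioned configuration,
$$\begin{aligned}\Pr[\Lambda]&\le Q^{-5},\\ \Pr[\Lambda,\ X>y+L]&\le2Q^{-5}\Pr[X>y],\\ \Pr[\Lambda,\ X\le y]&\le2Q^{-5}\Pr[X\le y+L].\end{aligned}$$
The second bound is (A.2) with $D=\emptyset$, using $2\ell\le L$. For the third, either $X(S\cup A)\le y+L$, and we use (A.1), or $X(S\cup\{v\})=X(S\cup A)>y+L$, and we use Lemma 4.1.

The event $\xi'\in\Lambda$ depends only on the transcript, so it is independent of $\xi$. Consider the event
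$$\{\xi'\in\Lambda,\ X\le y,\ X'>y+L\}.$$
Dropping its last condition bounds its probability by $Q^{-4}\Pr[X\le y]$. Dropping its middle condition bounds it by $2Q^{-4}\Pr[X>y]$. So its probability is at most $2Q^{-4}\tau(y)$.

Similarly, the probability of $\{\xi'\in\Lambda,\ X'\le y,\ X>y+L\}$ is at most both $Q^{-4}\Pr[X>y]$ and $2Q^{-4}\Pr[X\le y+L]$. It is therefore also at most $2Q^{-4}\tau(y)$.

The three contributions total at most $6Q^{-4}\tau(y)$, which proves (A.4). ∎

### A.4 Lemma 4.4

We give two ways to modify any configuration so that $\mathrm x_v=b$.

The first raises the count by at most one. Close the edges at $v$. If $b=1$ and $v\notin S$, move a seed to $v$. If $b=0$ and $v\in S$, move that seed to a non-seed $u$ and close the edges at $u$.

The second lowers the count by at most $1+\Delta/\rho\le L$. If $b=1$ and $v\notin S$, prune one seed and add $v$. If $b=0$, close the edges at $v$ and use the seed set $(S\cup N(v))\setminus\{v\}$, which activates every formerly active node except $v$. Restore its size to $s$ by pruning at most $\Delta$ seeds, or by adding one node other than $v$.

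Each modification closes at most $2\Delta$ edges and changes at most $2\Delta+2$ seed indicators. Each image therefore has at most $n^{O(\Delta)}$ preimages, each at most $(1-q)^{-2\Delta}$ times as likely as the image. For $K_0$ large,
$$\Pr[X\le y]\le Q\Pr[\mathrm x_v=b,\ X\le y+L],\qquad \Pr[X>y+L]\le Q\Pr[\mathrm x_v=b,\ X>y].$$
The lemma follows. ∎

## B Proof of Corollary 4.1

A *separator* of an $m$-node graph is a set of nodes whose removal leaves two sides, each with at most $2m/3$ nodes and with no edge between them. Planar graphs, and graphs excluding a fixed minor, have separators of size $O(\sqrt m)$ [12, 2]. Graphs of treewidth at most $k$ have separators of size at most $k+1$ [16]. These classes are closed under taking subgraphs.

Suppose that every $m$-node subgraph has a separator of size at most $\beta m^\gamma$, where $\gamma\in\{0,1/2\}$. By distributing the separator between the sides, we can split any $m\ge2$ nodes into two parts of size at least $m/3$, cutting at most $\Delta\beta m^\gamma$ edges.

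Given $U$ with $|U|>L$, split recursively until every part has at most $L$ nodes. The final parts have more than $L/3$ nodes. Charge each split equally to the nodes of the part being split. The parts containing a given node shrink geometrically, so its total charge is $O(\beta L^{\gamma-1})$. There are at least $|U|/L$ final parts, so one of them has $O(\beta L^\gamma)$ edges to the rest of $U$. Thus $\varphi=O(\sqrt L)$ in case (1), and $\varphi=O(k)$ in case (3).

In case (2), tile $\mathbb Z^d$ by cubes of side $r=\lfloor(L/3)^{1/d}\rfloor$. A random shift of the tiling cuts at most $d|U|/r$ edges inside $U$ on average. Fix a shift that achieves this, and group the pieces of $U$ greedily into parts with sizes in $[L/3,L]$. One part has at most $2dL/r$ edges to the rest of $U$, so $\varphi=O(L^{1-1/d})$.

In each case we may cap $\varphi$ at $\Delta n$. Condition (4.1) then holds when $L$ is a sufficiently large constant multiple of the stated bound. ∎

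## C Proof of Theorem 5.2

We first show that conditioning on a small count has a limited effect on the probability of a closed cut.

**Lemma C.1.** *On any network, for $L\ge s$ and $\Gamma\subseteq E$,*
$$\Pr[\Gamma\text{ is closed}\mid X\le L]\le(4(1-q))^{|\Gamma|}e^{K_1\rho L},\qquad K_1=2(1-q)^{-\Delta}.$$

*Proof.* Write $\Pr_i$ for the model with $i$ uniform seeds. Adding a random new seed whose edges are all closed shows that, for $i<s$,
$$\Pr_i[X\le x]\le(1-q)^{-\Delta}\Pr_{i+1}[X\le x+1].\tag{C.1}$$

Let $H_0=H\setminus\Gamma$. Then
$$\Pr[\Gamma\text{ is closed},\ X\le L]=(1-q)^{|\Gamma|}\Pr[X_{H_0}(S)\le L].$$
On the last event, let $A$ be the union of the active clusters of $H_0$ that contain an endpoint of $\Gamma$, and put $j=|S\cap A|$. No cluster of $H_0$ activated by $S\setminus A$ touches $\Gamma$. So $X_H(S\setminus A)\le L-j$, whatever the states of the edges in $\Gamma$.

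Given $H_0$, there are at most $4^{|\Gamma|}$ choices of $A$. Since $|A|\le L$, each allows at most $L^j/j!$ choices of $S\cap A$. Also $\binom n{s-j}/\binom ns\le(2\rho)^j$. Therefore
$$\Pr[X_{H_0}(S)\le L]\le4^{|\Gamma|}\sum_{j=0}^s\frac{(2\rho L)^j}{j!}\Pr_{s-j}[X\le L-j].$$
Applying (C.1) $j$ times bounds the sum by $e^{K_1\rho L}\Pr[X\le L]$. ∎

**Contours.** Call two grid edges adjacent if they lie on a common unit square. A *contour* is a nonempty edge set $\Gamma$ that is connected under this adjacency and has the form $\partial B$. Its *interior* $\operatorname{int}\Gamma$ is the smaller of $B$ and $V\setminus B$, with ties broken arbitrarily.

For any $A\subseteq V$, each adjacency component of $\partial A$ meets every unit square in an even number of edges. Unit squares generate the cycle space, so each component is a cut, and hence a contour (compare [19]). It follows that either $A$ or $V\setminus A$ is the symmetric difference of the interiors of these contours.

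There is $\kappa=\kappa(d)\ge1$ such that at most $n\kappa^j$ contours have $j$ edges, and
$$|\operatorname{int}\Gamma|\le\kappa|\Gamma|^{d/(d-1)}\le\kappa|\Gamma|^2.$$
The first statement is the usual count of connected sets in a graph of bounded degree. The second is the edge-isoperimetric inequality for the grid [3]. Choose $q_d$ so that all $q\ge q_d$ satisfy
$$8e\kappa(1-q)\le e^{-1},\qquad\sum_\Gamma|\operatorname{int}\Gamma|\,e^{\kappa|\Gamma|}(1-q)^{|\Gamma|}\le\frac n{20}.\tag{C.2}$$

If two nodes lie in different clusters, one of them lies in the interior of a closed contour. Apply this to a uniform node and a uniformly chosen seed. By (C.2), the node is inactive with probability at most $1/10$. Thus $\mathbb EX\ge0.9n$.

Put $L=c_0\min\{n,\rho^{-d}\}$, where $c_0=c_0(d,q)\le1/20$ is small. The assumption on $s$ gives $s\log^2n=o(L)$. By Lemma 5.1, it remains to show that $\Pr[X\le L/2\mid X\le L]\ge1/2$.

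Consider the contours in the boundary of the active set. They are closed and edge-disjoint. Call a contour *long* if it has at least $\log n$ edges, and *short* otherwise.

**Long contours.** The number of families of long contours with $T$ edges in total is at most
$$2^Tn^{T/\log n}\kappa^T=(2e\kappa)^T.$$
By Lemma C.1 and (C.2), given $X\le L$, the long contours have at least $K_1\rho L+3$ edges with probability at most
$$e^{K_1\rho L}\sum_{T\ge K_1\rho L+3}e^{-T}<\tfrac14.$$
Otherwise, their interiors have total size at most
$$\kappa(K_1\rho L+3)^{d/(d-1)}\le L/4.$$
The last inequality holds for small $c_0$ and large $n$, because $(\rho L)^{d/(d-1)}\le c_0^{1/(d-1)}L$.

**Short contours.** Let $Y$ be the total size of their interiors, and put $\lambda=1/\log n$. Every short contour satisfies $\lambda|\operatorname{int}\Gamma|\le\kappa|\Gamma|$. Expanding $e^{\lambda Y}$ over families of edge-disjoint closed contours, and using (C.2), gives
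$$\mathbb Ee^{\lambda Y}\le\exp\Big(\sum_{\Gamma\text{ short}}\big(e^{\lambda|\operatorname{int}\Gamma|}-1\big)(1-q)^{|\Gamma|}\Big)\le e^{\lambda n/20}.$$
Thus $\Pr[Y\ge n/2]\le e^{-n/(3\log n)}$. By (3.1), $\Pr[X\le L]\ge(1-q)^{2ds}$, and $s=o(n/\log n)$. Hence $\Pr[Y\ge n/2\mid X\le L]\le1/4$ for large $n$.

**Conclusion.** Given $X\le L$, with probability at least $1/2$ the long interiors have total size at most $L/4$ and $Y<n/2$. All the interiors together then cover fewer than $n-L$ nodes, so they cannot cover the inactive set. They therefore cover the active set.

A cluster that meets the interior of a closed contour lies inside it. At most $s$ clusters are active, and each one inside a short contour has at most $\kappa\log^2n$ nodes. Consequently,
$$X\le L/4+\kappa s\log^2n\le L/2.$$
Lemma 5.1 now gives $W_v>L/2$ for at least half of the nodes. ∎
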